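# A Note on How Much Misspecification a Loss Function Can Tolerate in Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A model whose transitions are within $\eta$ of the truth in total variation predicts a terminal reward in $[0,1]$ to within $H\eta$, where $H$ is the horizon. We ask whether minimizing a loss over a class that contains such a model gives a similar guarantee. Here a loss is any function of one candidate model and the dataset.

We consider off-policy evaluation from i.i.d. transitions, with known policies whose largest per-step importance weights multiply to at most 2, and guarantees that do not depend on the size of the state space. For accuracy $\epsilon$ between $e^{-cH}$ and a small constant, the best possible loss tolerates misspecification
$$\eta=\exp\big(-\Theta(\sqrt{H\log(1/\epsilon)})\big).$$
Pairwise comparisons between models tolerate $\eta$ of order $\epsilon/H$. Every loss therefore amplifies error superpolynomially in the worst case. Under constant state-action coverage, a superpolynomial lower bound also holds for losses on whole trajectories.

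## 1 Background

Jiang (2024) asks why model-based reinforcement learning (RL) is known for compounding errors when the simulation lemma promises linear accumulation. He suggests that the loss is responsible. Popular losses do not control the total-variation (TV) error that appears in the lemma, whereas maximum likelihood estimation (MLE) does under realizability. He also exhibits failures of the bisimulation and MuZero losses.

This leaves room for a better loss, one that keeps linear accumulation when realizability holds only up to a small TV error. We determine how far a change of loss can go.

- **Every loss compounds errors** (Section 3). A horizon of order $\log^2(1/\eta)$ suffices to turn misspecification $\eta$ into a constant error in the return. This holds even if some candidate is $\eta$-accurate at every state-action pair and the agent makes only one binary decision.
- **An explicit loss matches the lower bound** (Section 4), up to the constant in the exponent, when importance weights have a bounded product. It scores a model through the value functions of a random walk that moves both forward and backward in time.

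It is well known that MLE is fragile under misspecification and that pairwise tests are robust (Yatracos, 1985; see Sun et al., 2019, for RL). The closest lower bound is due to Rohatgi et al. (2025). They show that next-token objectives lose a factor $\Omega(H)$ in squared Hellinger distance, which a min-max estimator avoids. Aiyer et al. (2026) formalize scores of single models and prove that the log-likelihood score cannot rank models by TV error. Our bound covers all scores, is superpolynomial, and concerns the return of a single policy.

Foster et al. (2022) and Jia et al. (2024) prove lower bounds against all algorithms under value-function realizability. Our instances, by contrast, are statistically easy. We borrow from these works the use of states that never repeat in the data.

The lower bound comes with three caveats:

1. It is a worst-case result, and the states have dimension polynomial in $1/\eta$.
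2. The hard class grows with the sample size $n$. Its log-cardinality is $\mathrm{poly}(1/\eta)\sqrt n$, which is negligible against $n$ for large $n$.
3. It does not cover objectives that build discriminators from the other candidates.

## 2 Setup and Notation

**Markov Decision Processes (MDPs).** The state space has $H\ge2$ layers, and the first contains only $s_{\rm init}$. The reward $R(s)\in[0,1]$ is zero outside the last layer. A *task* specifies the states, actions, reward, a behavior policy $\pi_{\mathcal D}$ and a target policy $\pi$, all known to the learner. A *model* $M$ adds a transition kernel $P$, and $J_M$ is the expected return of $\pi$ in $M$. The true environment is $M^\star$. We call $M$ *$\eta$-accurate* if
$$\mathrm{TV}\big(P(\cdot|s,a),P^\star(\cdot|s,a)\big)\le\eta\quad\text{for all }(s,a).$$
By coupling, this implies $|J_M-J_{M^\star}|\le H\eta$.

**Data and Coverage.** Except in Section 3.4, the dataset $\mathcal D$ has $n$ i.i.d. tuples. Each is obtained by running $\pi_{\mathcal D}$ in $M^\star$ and recording $(s_h,a_h,s_{h+1})$ for a uniform $h\in[H]$, where $s_{H+1}$ is a dummy state. Let $\kappa_h$ be the supremum of $\pi(a|s)/\pi_{\mathcal D}(a|s)$ on layer $h$, and let $\kappa=\prod_{h<H}\kappa_h$. The state-action coverage $C_{\rm cov}$ is the largest ratio between the occupancies of $\pi$ and $\pi_{\mathcal D}$ in $M^\star$ on layers $h<H$. It is at most $\kappa$.

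**Losses.** A *loss* is any measurable function $\mathcal L(M,\mathcal D)\in[-\infty,\infty]$. The learner minimizes it over a finite class $\mathcal M$. The loss may depend on the task and on $n,\epsilon,\eta$, but not on the rest of $\mathcal M$. It need not be an average over the data, and it may use the value functions, occupancies or smoothness of $M$.

**Pairwise Comparisons.** The benchmark is the minimum-distance estimator of Yatracos (1985). For each pair of candidates, let $E(s,a)$ be a set of next states on which their probabilities differ most. Output the model that minimizes the maximum, over pairs, of
$$\Big|\frac1n\sum_{(s,a,s')\in\mathcal D}\big(P(E(s,a)|s,a)-\mathbf 1\{s'\in E(s,a)\}\big)\Big|.$$
Suppose $\mathcal M$ contains an $\eta$-accurate model. Hoeffding's inequality, the triangle inequality and the simulation lemma bound the error in the return, with probability $1-\delta$, by
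$$C_{\rm cov}H\Big(3\eta+O\big(\sqrt{\log(2|\mathcal M|/\delta)/n}\big)\Big).\tag{1}$$

## 3 Can Any Loss Avoid Error Compounding?

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Suppose $0<\epsilon\le\epsilon_0$, $0<\eta\le\epsilon/H$, and*
$$H\ge C\,\frac{\log^2(1/\eta)}{\log(1/\epsilon)}.\tag{2}$$
*For every $n$ there is a task with $\kappa=2$ such that, for every loss, there exist $M^\star$ and $\mathcal M$ for which:*

1. *$\mathcal M$ contains an $\eta$-accurate model;*
2. *$\log|\mathcal M|\le C\eta^{-3}\sqrt n$;*
3. *with probability at least $0.45$, some minimizer $M$ of the loss over $\mathcal M$ has $|J_M-J_{M^\star}|\ge\epsilon$.*

When $n\ge\eta^{-10}$, Eq. (1) gives error $O(H\eta)$ on the same instances.

The proof arranges models in a cycle, such that each is nearly correct in an environment where its predecessor also looks consistent with the data. Along half of the cycle, each model explains one more bit of what its predecessor regards as noise, and each such bit flips the predicted return. Along the other half, the models slowly forget. A loss would have to decrease all the way around.

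### 3.1 An environment that searches its own noise

Let $T=2^L$, and let $e_0,\dots,e_{T-1}$ be the standard basis of $\mathbb R^T$. Write $\Pi_t$ for the projection onto coordinates $0,\dots,t$.

The first lemma computes the parity of $t$ by binary search. Each comparison uses many small rotations so that the projections destroy little of the signal. This is the quantum Zeno technique of interaction-free measurement (Kwiat et al., 1995), which Lin and Lin (2016) used to simulate queries.

**Lemma 2.** *For each integer $m\ge2$ there are orthogonal matrices $U_1,\dots,U_{2Lm}$ such that, for all $0\le t<T$,*
$$(-1)^t\,\langle e_0,\ \Pi_tU_{2Lm}\cdots\Pi_tU_1\,e_0\rangle\ge e^{-5L/m}.$$

*Proof.* Choose $\theta$ so that $m\theta$ is a right angle. Then $\cos\theta\ge e^{-\theta^2}\ge e^{-2.5/m^2}$.

For $b=T/2,T/4,\dots,1$, define $O_b$ as follows. For every multiple $p$ of $2b$, it rotates the plane $(e_p,e_{p+b})$ by $\theta$, from $e_p$ toward $e_{p+b}$. It fixes the other coordinates. Let $U_1,\dots,U_{Lm}$ consist of $m$ copies of each $O_b$, in decreasing order of $b$.

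Let $p$ be $t$ rounded down to a multiple of $2b$.

- If $p+b\le t$, then $\Pi_t$ fixes the plane, so $(\Pi_tO_b)^me_p=e_{p+b}$.
- Otherwise $\Pi_tO_be_p=(\cos\theta) e_p$, so $(\Pi_tO_b)^me_p=(\cos\theta)^m e_p$.

In both cases the new index is $t$ rounded down to a multiple of $b$. Hence $V:=\Pi_tU_{Lm}\cdots\Pi_tU_1$ satisfies $Ve_0=\alpha e_t$ with $\alpha\ge(\cos\theta)^{Lm}$.

Now run the search backward. Let $Se_i=(-1)^ie_i$. Set $U_{Lm+1}=U_{Lm}^\top S$ and $U_{Lm+i}=U_{Lm+1-i}^\top$ for $2\le i\le Lm$. Since $S$ commutes with $\Pi_t$, the full product is $\Pi_tV^\top SV$. Its $(0,0)$ entry is $(-1)^t\alpha^2$. ∎

**Parameters.** Let $k$ be the least power of two with $k\ge1/\eta$. Set
$$T=k^3=2^L,\qquad m=\Big\lfloor\frac{H-2}{4L}\Big\rfloor,\qquad N=\lceil10^4n^2/\epsilon^2\rceil.$$
Since $\eta\le\epsilon$, Eq. (2) gives $H\ge C\log(1/\eta)$. For large $C$ we therefore have $m\ge\max\{2,H/(8L)\}$. Using Eq. (2) again, $5L/m\le40L^2/H\le\frac12\log(1/\epsilon)$. So the bound in Lemma 2 is at least $\sqrt\epsilon$.

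**The task and its models.** States after the first layer are pairs $(x,z)$, with a *context* $x\in[N]$ and a vector $z\in\mathbb R^T$. The initial state has two actions, $+$ and $-$, and all other states have one. The behavior policy is uniform and the target policy takes $+$, so $\kappa=2$. The final reward is
$$R(x,z)=\frac12+\frac{\mathrm{clip}_{[-\beta,\beta]}(z_0)}{2\beta},\qquad\beta=\sqrt{2\log(1/\epsilon)}.$$

A *mask* is an element of $\Omega=\{1\}\times\{\pm1\}^{T-1}$. Our models are indexed by lists $\mathbf Q=(Q_x)_{x\in[N]}$ of distributions on $\Omega$, and have the following dynamics.

- The first transition draws $x$ uniformly. It draws $z$ from the standard Gaussian, conditioned on the sign of $z_0$ matching the action. The context then stays fixed.
- For $i=1,\dots,2Lm$ there are two *masked* transitions, $z\mapsto\mathrm{diag}(\xi)U_iz$ followed by $z\mapsto\mathrm{diag}(\xi')z$. All masks are independent draws from $Q_x$.
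- Any remaining transitions are idle and leave $z$ unchanged.

All these maps are orthogonal. So under $\pi_{\mathcal D}$, in every model and at every layer after the first, $x$ is uniform and $z$ is an independent standard Gaussian. Under $\pi$, the law of $z$ given $x$ is at most twice the Gaussian law.

**Returns.** Let $J(Q)$ be the expected return of $\pi$ in a context with mask distribution $Q$. Then
$$J_{\mathbf Q}=\frac1N\sum_xJ(Q_x),\qquad|J(Q)-J(Q')|\le H\,\mathrm{TV}(Q,Q').\tag{3}$$

Say that $Q$ has *depth* $t$ if coordinates $0,\dots,t$ are deterministic and the rest are independent and uniform. In that case $\mathbb E[\mathrm{diag}(\xi')\mathrm{diag}(\xi)]=\Pi_t$.

Let $Z$ be a standard normal variable. Under $\pi$ the initial vector has mean $\mathbb E|Z|\,e_0$. By Lemma 2, the final vector satisfies $(-1)^t\mathbb E z_0\ge\mathbb E|Z|\sqrt\epsilon$. Clipping changes this mean by at most $2\mathbb E[|Z|\mathbf 1\{|Z|>\beta\}]\le2\epsilon$. So for small $\epsilon_0$, every $Q$ of depth $t$ satisfies
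$$(-1)^t\Big(J(Q)-\frac12\Big)\ge\frac{\mathbb E|Z|\sqrt\epsilon-2\epsilon}{2\beta}\ge6\epsilon.\tag{4}$$

### 3.2 A cycle of improvements

We need two martingales from the uniform distribution to a common endpoint. One reveals a coordinate at a time. The other takes small steps in TV, and is the resampling process of Moran (1958).

**Lemma 3.** *There are random distributions $Q^0,\dots,Q^{2T}$ on $\Omega$, taking finitely many values, such that $Q^0=Q^{2T}$ is uniform and:*

*(a) $Q^0,Q^1,\dots,Q^{T-1}$ is a martingale. With probability at least $1-2ke^{-k}$, $Q^t$ has depth $t$ for all $t<T$.*

*(b) $Q^{2T},Q^{2T-1},\dots,Q^{T-1}$ is a martingale whose steps have TV size at most $1/k$.*

*Proof.* Keep $k$ slots, each holding a distribution on $\Omega$ that is initially uniform. In one step, choose a source slot and a target slot independently and uniformly. Draw a mask from the source and put the point mass on that mask into the target. For $0\le j\le T+1$, let $Q^{2T-j}$ be the average of the slots after $j$ steps.

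Each step changes one slot. The removed and inserted distributions both have the current average as their conditional mean. This proves (b).

For $t<T-1$, obtain $Q^t$ from $Q^{T-1}$ by replacing the coordinates above $t$ with independent uniform signs. Flipping coordinate $t+1$ of all masks preserves the law of the process and leaves $Q^0,\dots,Q^t$ unchanged. The average of $Q^{t+1}$ and its flip is $Q^t$. This gives the martingale property in (a).

The depth claim holds whenever $Q^{T-1}$ is a point mass. After the first $T/2$ steps, all slots hold point masses except with probability $ke^{-T/(2k)}\le ke^{-k}$. Now trace the ancestors of the slots backward through the last $T/2$ steps. Two distinct lineages merge with probability $2/k^2$ at each step. So all lineages merge with that of slot 1, except with probability $k(1-2/k^2)^{T/2}\le ke^{-k}$. Outside these two events, all slots end with the same point mass. ∎

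Fix $\sigma\in\{0,1\}$. Independently of this process, draw $i$ uniformly among the indices in $\{0,\dots,2T-1\}$ of parity $\sigma$. Define a bad, a good and a true distribution by
$$B=Q^i,\qquad G=Q^{i+1},\qquad Q^\star=\begin{cases}G&\text{if }i\le T-2,\\ B&\text{if }i\ge T-1.\end{cases}$$
Let $\lambda_\sigma$ be the law of $B$. Because $Q^{2T}=Q^0$, the law of $G$ is $\lambda_{1-\sigma}$. By Lemma 3,
$$\mathbb E[Q^\star|B]=B,\quad\mathbb E[Q^\star|G]=G,\quad\mathbb EQ^\star\text{ is uniform},\quad\mathrm{TV}(G,Q^\star)\le\eta.\tag{5}$$

Let $j_\sigma=\mathbb E_{Q\sim\lambda_\sigma}J(Q)$. Then $j_0-j_1$ is the average of $\mathbb E[J(Q^{2i})-J(Q^{2i+1})]$ over $0\le i<T$. For small $\epsilon_0$ we have $2ke^{-k}\le\epsilon$. So by Eq. (4) and Lemma 3(a), the terms with $i<T/2$ are at least $10\epsilon$. By Eq. (3) and Lemma 3(b), the other terms are at least $-H/k\ge-\epsilon$. Therefore
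$$j_0-j_1\ge4\epsilon.\tag{6}$$

### 3.3 From the cycle to arbitrary losses

A general loss need not concentrate, so comparing expected losses is not enough. We will instead add many perturbed copies of the bad model and show that one of them scores well. The tool is a case of reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), whose short proof we include.

**Lemma 4.** *Let $\nu$ be a product measure on a finite product space, and let $0<p\le1$. Let $\mathcal N_p$ be the Markov operator that independently redraws each coordinate from its marginal with probability $p$. For every $f\ge0$,*
$$\mathbb E_\nu\log\mathcal N_pf\ge p^{-1}\log\mathbb E_\nu f^p.$$

*Proof.* For one coordinate, normalize $\mathbb Ef=1$ and put $\bar p=1-p$. Consider
$$\psi(y)=\log(p+\bar py)+p(y-1)-\frac{y^p-1}p,\qquad\psi'(y)=\frac{\bar p}{p+\bar py}+p-y^{-\bar p}.$$
For $y\ge1$, we have $\psi'(y)\ge\bar p/y+p-y^{-\bar p}\ge0$ by AM-GM. For $y\le1$, the inequality $p+\bar py\ge y^{\bar p}$ gives $\psi'(y)\le p(1-y^{-\bar p})\le0$. Thus $\psi\ge\psi(1)=0$, and
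$$\mathbb E\log\mathcal N_pf\ge(\mathbb Ef^p-1)/p\ge p^{-1}\log\mathbb Ef^p.$$

For several coordinates, write $\mathcal N_p=\mathcal N'\mathcal N''$, where $\mathcal N'$ acts on the first coordinate. The map $f\mapsto(\mathbb E_1f^p)^{1/p}$ is concave, so
$$\mathbb E_1\log\mathcal N'\mathcal N''f\ge\log\big(\mathbb E_1(\mathcal N''f)^p\big)^{1/p}\ge\log\mathcal N''\big[(\mathbb E_1f^p)^{1/p}\big].$$
Induction on the number of coordinates finishes the proof. ∎

*Proof of Theorem 1.* Put $\delta=0.01$ and $p=n^{-1/2}$. Call a model *$\sigma$-typical* if its return is within $\epsilon$ of $j_\sigma$.

**Two random instances.** In experiment $\sigma\in\{0,1\}$, draw $(B_x,G_x,Q_x^\star)$ as in Section 3.2, independently for each context. The true environment is $\mathbf Q^\star$.

Given $\mathbf B$, generate $K$ independent perturbations of it, with $K$ chosen below. Each perturbation redraws every coordinate from $\lambda_\sigma$, independently with probability $p$. The class $\mathcal M$ consists of $\mathbf G$ and the $\sigma$-typical perturbations. The dataset is drawn afterwards.

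By Eq. (5), $\mathbf G$ is $\eta$-accurate, so its return is within $H\eta\le\epsilon$ of the truth. If $\mathbf G$ is $(1-\sigma)$-typical, Eq. (6) shows that every $\sigma$-typical model has error at least $\epsilon$.

**What the loss sees.** Condition on the event that the $n$ tuples have distinct contexts. This event is independent of the instance and has probability at least $1-n^2/N\ge0.999$.

The data is then equivalent to variables that are independent of the instance, together with one mask from each of at most $n$ contexts. By Eq. (5) these masks are marginally i.i.d. uniform. So $\mathcal D$ has the same law in both experiments.

Define a product measure $\nu_\sigma^{\mathcal D}$ on models. Its factor is $|\Omega|\,Q(\xi)\lambda_\sigma(Q)$ at a context where mask $\xi$ was observed, and $\lambda_\sigma(Q)$ elsewhere. By Eq. (5) and Bayes' rule, in experiment $\sigma$,
$$\mathbf B\mid\mathcal D\sim\nu_\sigma^{\mathcal D},\qquad\mathbf G\mid\mathcal D\sim\nu_{1-\sigma}^{\mathcal D}.\tag{7}$$
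Thus the good model of one experiment and the bad model of the other have the same joint law with the data.

Under $\nu_\sigma^{\mathcal D}$, the return has mean within $n/N$ of $j_\sigma$ and variance at most $1/N$. By Chebyshev's inequality, a draw is $\sigma$-typical with probability at least $1-\delta/2$.

Let $q_\sigma(\mathcal D)$ be the least $q$ such that $\nu_\sigma^{\mathcal D}\{\mathcal L(\cdot,\mathcal D)\le q\}\ge\delta$. Choose $\sigma$ so that $q_\sigma(\mathcal D)\le q_{1-\sigma}(\mathcal D)$ with probability at least $1/2$. We work in experiment $\sigma$ and fix such a dataset. Let
$$F=\{\mathbf Q:\ \mathbf Q\text{ is }\sigma\text{-typical and }\mathcal L(\mathbf Q,\mathcal D)\le q_\sigma(\mathcal D)\}.$$
Then $\nu_\sigma^{\mathcal D}(F)\ge\delta/2$. With probability at least $1-3\delta/2$, the model $\mathbf G$ is $(1-\sigma)$-typical and has loss at least $q_{1-\sigma}(\mathcal D)$. If, in addition, some perturbation lies in $F$, then a model with error at least $\epsilon$ minimizes the loss.

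**Some perturbation lies in $F$.** First consider an ideal perturbation, which redraws coordinates from the factors of $\nu_\sigma^{\mathcal D}$. It lands in $F$ with probability $g=\mathcal N_p\mathbf 1_F(\mathbf B)$. Lemma 4 and Eq. (7) give $\mathbb E\log(1/g)\le\sqrt n\log(2/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
$$g\ge e^{-c_1\sqrt n},\qquad c_1=\delta^{-1}\log(2/\delta).$$

Fix such a $\mathbf B$. Let $Y$ count the redrawn contexts at which a mask was observed. Since $\mathbb Ee^Y\le(1+2p)^n\le e^{2\sqrt n}$,
$$\Pr\big(Y>(c_1+3)\sqrt n\big)\le e^{-(c_1+1)\sqrt n}\le g/2.$$
Given the set of redrawn contexts, the likelihood ratio of the ideal perturbation to the actual one is at most $2^{TY}$. So an actual perturbation lands in $F$ with probability at least
$$p_0=\tfrac12\,e^{-c_1\sqrt n}\,2^{-T(c_1+3)\sqrt n}.$$

Given $\mathbf B$, the perturbations are independent of each other and of $\mathcal D$. With $K=\lceil\log(1/\delta)/p_0\rceil$, they all miss $F$ with probability at most $\delta$. Also $\log(K+1)=O(T\sqrt n)=O(\eta^{-3}\sqrt n)$.

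In total, the loss fails with probability at least $0.999\cdot\frac12\cdot(1-3.5\delta)>0.45$. By averaging, it fails with at least this probability on some fixed $(M^\star,\mathcal M)$. ∎

### 3.4 Multi-step losses

Losses such as the MuZero loss use whole trajectories. We cover them by inserting resets, following the idea of the trajectory reduction of Jia et al. (2024).

**Proposition 5.** *Let $\mathcal D$ consist of $n$ complete trajectories. Theorem 1 holds with three changes: the right side of Eq. (2) is multiplied by $\log(nH)$, the property $\kappa=2$ becomes $C_{\rm cov}\le4$, and $\log|\mathcal M|\le C\eta^{-3}\sqrt{nH}$.*

*Proof.* At layers $2,\dots,H-1$, add a reset action that draws a fresh uniform $x$ and a fresh standard Gaussian $z$. The behavior policy is uniform and the target policy never resets. The state marginals under $\pi_{\mathcal D}$ are unchanged, so $C_{\rm cov}\le4$.

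Put $w=\lceil\log_2(1000nH)\rceil$ idle transitions before each masked one. Take $m=\lfloor(H-2)/(4L(w+1))\rfloor$, and replace $n$ by $nH$ in the definition of $N$. The strengthened Eq. (2) again gives $m\ge2$ and $e^{-5L/m}\ge\sqrt\epsilon$, so Eqs. (3)–(6) hold.

With probability at least $0.998$, every such idle stretch in the data contains a reset and all freshly drawn contexts are distinct. This event is independent of the instance. On it, each context is masked at most once, so the data has the same law in both experiments and Eq. (7) holds. The rest of the proof applies with $nH$ in place of $n$. ∎

For example, fix any integer $q\ge2$ and take $\eta=H^{-q}$ and $n=H^{10q+1}$. For large $H$, every trajectory loss has an instance on which a minimizer has constant error with probability at least $0.45$. On that instance, pairwise comparisons have error $O(H^{1-q})$.

## 4 A Loss That Matches the Lower Bound

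Squared temporal-difference losses suffer from the double-sampling problem. For reversible chains there is an alternative, because the value function minimizes a quadratic form that can be estimated from single transitions (see Ollivier, 2018). We therefore symmetrize the model in time, and then show that the symmetrized values at several discount factors determine the return.

**The symmetrized walk.** On layer $h<H$, let $\omega(s,a)=\pi(a|s)/(\kappa_h\pi_{\mathcal D}(a|s))\in[0,1]$. Functions on states are set to zero outside layers $1,\dots,H$. For a model $M$, define
$$\langle u,v\rangle_M=\sum_{h=1}^H\mathbb E_{M,\pi_{\mathcal D}}[u(s_h)v(s_h)],\qquad(A_Mu)(s_h)=\mathbb E_{M,\pi_{\mathcal D}}[\omega(s_h,a_h)u(s_{h+1})\mid s_h].$$
The adjoint is $(A_M^*u)(s_h)=\mathbb E_{M,\pi_{\mathcal D}}[\omega(s_{h-1},a_{h-1})u(s_{h-1})\mid s_h]$. Both operators are contractions in $L^2$ and in $L^\infty$.

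Put $X_M=A_M+A_M^*$. For $0<\zeta<1$, let
$$u_\zeta^M=\big((1+\zeta^2)I-\zeta X_M\big)^{-1}R.$$
By the Neumann series, we may fix a version with $|u_\zeta^M|\le(1-\zeta)^{-2}$ everywhere.

**The loss.** Set
$$\Lambda=\log\frac{48\kappa}\epsilon,\quad b=2+\sqrt{H/\Lambda},\quad r=\lceil b\Lambda\rceil,\quad v_j=b\Big(1+\frac jr\Big),\quad\zeta_j=\frac{v_j-1}{v_j+2}$$
for $j\in[r]$. Since $2\le b\le v_j\le2b$, we have $e^{-6/b}\le\zeta_j\le1-1/b$. Define
$$\ell_\zeta(u;s,a,s')=(1+\zeta^2)u(s)^2-2\zeta\,\omega(s,a)u(s)u(s')-2R(s)u(s),$$
$$\mathcal L(M,\mathcal D)=\frac Hn\sum_{(s,a,s')\in\mathcal D}\ \sum_{j=1}^r\ell_{\zeta_j}(u^M_{\zeta_j};s,a,s').\tag{8}$$

**Theorem 6.** *Consider any task with $\kappa<\infty$, and let $\epsilon,\delta\in(0,1)$. Let $W=\exp\big(C'(\sqrt{H\Lambda}+\Lambda)\big)$ for a sufficiently large absolute constant $C'$. Suppose $\mathcal M$ contains a $(1/W)$-accurate model and $n\ge W\log(2|\mathcal M|/\delta)$. Then with probability at least $1-\delta$, every minimizer $M$ of Eq. (8) has $|J_M-J_{M^\star}|<\epsilon$.*

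The proof needs a discrete form of an inequality of Borwein, Erdélyi and Kós (1999) for power series with bounded coefficients.

**Lemma 7.** *Let $\tau=\epsilon/(4\kappa)$. If $f(\zeta)=\sum_{i\ge0}c_i\zeta^i$ has $|c_i|\le1$ for all $i$ and $|c_0|\ge\tau$, then $\max_j|f(\zeta_j)|\ge22^{-r}\tau/4$.*

*Proof.* Substitute $\zeta=(v-1)/(v+2)$. For $\mathrm{Re}\,v\ge0$,
$$1-|\zeta|^2=\frac{6\,\mathrm{Re}\,v+3}{|v+2|^2}\ge\frac{|1-\zeta|^2}3.$$
Since $|f(\zeta)|\le1/(1-|\zeta|)$, the function $g(v)=(1-\zeta)^2f(\zeta)$ is analytic and bounded by 6 on this half-plane. Also $g(1)=c_0$.

Let $\Phi(v)=\prod_j(v_j-v)/(v_j+v)$, and let $\Phi_j$ be the same product without factor $j$. These functions have modulus at most 1 on the half-plane and exactly 1 on its boundary. Moreover,
$$\sum_j\frac1{|\Phi_j(v_j)|}\le\sum_j\frac{(4r)^{r-1}}{(j-1)!\,(r-j)!}=\frac{(8r)^{r-1}}{(r-1)!}\le22^r.$$
So $\varphi=\sum_jg(v_j)\Phi_j/\Phi_j(v_j)$ agrees with $g$ at every $v_j$ and is bounded by $y:=22^r\max_j|f(\zeta_j)|$.

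The quotient $(g-\varphi)/\Phi$ is bounded and analytic, so the maximum principle bounds it by $6+y$. Finally, $\Phi(1)\le\prod_je^{-2/v_j}\le e^{-r/b}\le\tau/12$. Hence
$$\tau\le|g(1)|\le y+(6+y)\Phi(1)\le2y+\tau/2,$$
which gives $y\ge\tau/4$. ∎

*Proof of Theorem 6.* For a model $M$ and a bounded function $u$, let
$$\mathcal E_\zeta^M(u)=\sum_h\mathbb E_{M,\pi_{\mathcal D}}\,\ell_\zeta(u;s_h,a_h,s_{h+1})=\big\langle u,((1+\zeta^2)I-\zeta X_M)u\big\rangle_M-2\langle R,u\rangle_M.$$
The operator in this quadratic form is at least $(1-\zeta)^2I$. So $u_\zeta^M$ minimizes it, and
$$\mathcal E_\zeta^M(u)-\mathcal E_\zeta^M(u_\zeta^M)\ge(1-\zeta)^2\big(u(s_{\rm init})-u_\zeta^M(s_{\rm init})\big)^2.\tag{9}$$
Write a superscript $\star$ for $M^\star$. Up to a term that does not depend on $M$, the expectation of Eq. (8) is the excess
$$\Delta(M)=\sum_j\big(\mathcal E_{\zeta_j}^\star(u_{\zeta_j}^M)-\mathcal E_{\zeta_j}^\star(u_{\zeta_j}^\star)\big),$$
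whose summands are nonnegative.

**An accurate model has small excess.** Let $M$ be $\eta$-accurate. Its trajectory law is within $H\eta$ of the truth in TV. All functions $u$ involved are bounded by $b^2$, so $|\ell_{\zeta_j}|\le6b^4$ and
$$|\mathcal E_{\zeta_j}^M(u)-\mathcal E_{\zeta_j}^\star(u)|\le12H^2b^4\eta.$$
Since $u_{\zeta_j}^M$ minimizes $\mathcal E_{\zeta_j}^M$, we get $\Delta(M)\le24rH^2b^4\eta$.

**A wrong return forces large excess.** Let $\mathsf T_i$ be the Chebyshev polynomials of the first kind. Their generating function and the spectral theorem give
$$(1-\zeta^2)u_\zeta^M=R+\sum_{i\ge1}\zeta^i\,2\mathsf T_i(X_M/2)R.$$
Evaluate this at $s_{\rm init}$, which amounts to taking an inner product with a unit vector. Each coefficient has modulus at most 2, because $\|R\|_M\le1$ and $\|\mathsf T_i(X_M/2)\|\le1$.

The operator $X_M$ moves by one layer. So $(X_M^iR)(s_{\rm init})$ is zero for $i<H-1$, and for $i=H-1$ it equals $(A_M^{H-1}R)(s_{\rm init})=J_M/\kappa$. Since $2\mathsf T_i(y/2)$ is monic in $y$,
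$$(1-\zeta^2)u_\zeta^M(s_{\rm init})=\zeta^{H-1}\Big(\frac{J_M}\kappa+\sum_{i\ge1}c_i^M\zeta^i\Big),\qquad|c_i^M|\le2.$$

Suppose $|J_M-J_{M^\star}|\ge\epsilon$. Then Lemma 7 applies to
$$f(\zeta)=\frac{(1-\zeta^2)\,(u_\zeta^M-u_\zeta^\star)(s_{\rm init})}{4\zeta^{H-1}}.$$
It gives a $j$ with $|(u_{\zeta_j}^M-u_{\zeta_j}^\star)(s_{\rm init})|\ge\tau22^{-r}e^{-6H/b}$. By Eq. (9) for $M^\star$,
$$\Delta(M)\ge\Gamma:=b^{-2}\tau^2\,22^{-2r}e^{-12H/b}.$$

**Finite samples.** Each of $\log(1/\Gamma)$, $\log r$, $\log b$ and $\log H$ is $O(\sqrt{H\Lambda}+\Lambda)$. For large $C'$, the accurate model therefore has excess at most $\Gamma/4$.

Eq. (8) averages i.i.d. terms bounded by $6rHb^4$. By Hoeffding's inequality and a union bound, all losses are within $\Gamma/4$ of their means with probability at least $1-\delta$. On that event, no model with excess at least $\Gamma$ is a minimizer. ∎

**The optimal tolerance.** Call $\eta$ *tolerable* for $(H,\epsilon)$ if there are a finite $W$ and a choice of loss for each task with $\kappa\le2$ such that the following holds. Whenever $\mathcal M$ contains an $\eta$-accurate model and $n\ge W\log(2|\mathcal M|)$, all minimizers have error below $\epsilon$ with probability at least $2/3$. Let $\eta^\star(H,\epsilon)$ be the supremum of the tolerable $\eta$.

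**Corollary 8.** *There are absolute constants $c,\epsilon_0>0$ such that, for $e^{-cH}\le\epsilon\le\epsilon_0$,*
$$\eta^\star(H,\epsilon)=\exp\big(-\Theta(\sqrt{H\log(1/\epsilon)})\big).$$

*Proof.* Theorem 6 gives the lower bound on $\eta^\star$, since $\Lambda=O(\log(1/\epsilon))=O(H)$.

For the upper bound, take $\eta=\exp(-\sqrt{H\log(1/\epsilon)/C})$. This satisfies Eq. (2), and it satisfies $\eta\le\epsilon/H$ when $c$ is small. For any $W$, the classes in Theorem 1 have $n\ge W\log(2|\mathcal M|)$ once $n$ is large. The failure probability $0.45$ exceeds $1/3$, so neither this $\eta$ nor any larger one is tolerable. ∎

## 5 Discussion

The results support the view of Jiang (2024) that error compounding can come from the training objective. They also limit what a new objective can repair. Without further structure, no loss retains linear accumulation under TV misspecification. This includes losses regularized by properties of the learned model, a direction that his note proposes. In Theorem 1, every candidate has the same state marginals as the data, its own target occupancy is covered within a factor of 2, and after the first step it moves states by random isometries.

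Two questions remain. First, Theorem 6 pays for $\kappa$. If only state-action coverage and the per-step importance weights are bounded, it guarantees tolerance $e^{-O(H)}$ at constant accuracy, while our lower bound only rules out $e^{-c\sqrt H}$ for a small constant $c$. Second, we have not optimized the state dimension or the class size in Theorem 1. The best tolerance in a given dimension would indicate how much this effect matters for pixel observations.
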